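# Nonparametric READY Filtering: Repeated Projection Beats the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Relative Entropy Adaptive Density (READY) update of van Os (2023) mixes a predicted density with the newest observation and projects the mixture back onto the model. We ask what the accumulation of these projections does to the accuracy of the filter, and answer the question for the model of all decreasing densities. The update is available in closed form and the filter is invertible for every data sequence. With a memory of $n$ observations, its $L^1$ risk is of exact order $n^{-3/8}$ at every smooth density with a negative slope. Maximum likelihood attains only $n^{-1/3}$ in the same model, so the recursion improves on the estimator it imitates, without any bandwidth. We also determine the price of this gain. The risk is of exact order $n^{-1/3}$ at the uniform density and $n^{-1/4}$ in the worst case.

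## 1 Introduction

A recursive filter has to summarize the past. The READY filter of van Os (2023) does so with a single density. Each update finds the member of the model that is closest, in Kullback-Leibler divergence (KLD), to a mixture of the prediction and a point mass at the new observation. In exponential families, which include the ARMA and GARCH examples of that paper, the projection preserves the mean of the sufficient statistic. Projecting after every observation is then the same as projecting once at the end. In other models each projection changes what the filter remembers, and these changes accumulate. It is natural to ask whether they harm the filter, and by how much.

We study this question for the class of all decreasing densities, which is a natural model for durations and absolute returns. Van Os remarks that his update can be posed directly on a space of distributions, but his global optimality and stability results concern one scalar parameter. Later theory for implicit score-driven filters covers parameter vectors under a quadratic penalty (Lange et al., 2026; Donker van Heel et al., 2026). Neither applies to this class.

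We find that the projections change the rate of convergence, and that they can improve it. Table 1 compares the filter with the maximum likelihood (ML) estimator of Grenander (1956). We prove matching upper and lower bounds for all three READY entries, with no logarithmic gaps.

**Table 1:** Order of the $L^1$ error with a memory of $n$ observations.

| True density on $(0,1]$ | ML (one projection) | READY (repeated projection) |
|---|---|---|
| Smooth with negative slope | $n^{-1/3}$ | $n^{-3/8}$ |
| Uniform | $n^{-1/2}$ | $n^{-1/3}$ |
| Worst bounded decreasing density | $n^{-1/3}$ | $n^{-1/4}$ |

*Note: for the ML column see Groeneboom et al. (1999), Groeneboom (1985) and Birgé (1989), respectively. The first assumes a bounded second derivative.*

The gain arises because every update averages the density over a short interval. The influence of an old observation therefore diffuses, and the filter acts as a smoother. The intervals depend on the filter itself and can be arbitrarily short, which is the main obstacle in the proof. We overcome it with a deterministic inequality that bounds the influence of an observation by the reciprocal of the mass later exchanged across it.

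Earlier work on sequential estimation under monotonicity has not, to our knowledge, identified this effect. Hore et al. (2026) either refit the Grenander estimator on all past data or aggregate experts, and obtain guarantees of cube-root type. Dixit and Martin (2021) study the consistency of predictive recursion, which is a different update. Kotłowski et al. (2016) show that gradient descent with repeated isotonic projection can have linear regret when the data are ordered adversarially.

It is known that the cube-root rate can be beaten by adding a tuning parameter. Kernel smoothing gives $n^{-2/5}$ for twice differentiable densities (van der Vaart and van der Laan, 2003). Closest in spirit is Banerjee et al. (2019), who average isotonic regressions over subsamples. They gain at fixed smooth functions and lose in the worst case. The exponent $3/8$ also appears in their pointwise result for the inverse regression function, where it comes from tuning the number of subsamples. In our setting nothing is tuned, and the exponent is a property of the recursion.

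Section 2 derives the filter, Section 3 states the results and Section 4 closes with their limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The READY update for decreasing densities

Let $\mathcal C$ be the set of nonnegative, nonincreasing, left-continuous and integrable functions on $(0,\infty)$. Let $\mathcal M\subset\mathcal C$ contain those that integrate to one. Given a prediction $p_{t|t-1}\in\mathcal M$, an observation $y_t>0$ and a penalty $\rho_t\ge0$, the READY update is

$$p_{t|t}:=\underset{q\in\mathcal M}{\operatorname{argmax}}\ \big\{\log q(y_t)-\rho_t\,\mathcal D(p_{t|t-1}\|q)\big\},\tag{1}$$

where $\mathcal D(p\|q):=\int p\log(p/q)$. The second term is omitted if $\rho_t=0$.

For $h\in\mathcal C$ and $y,w>0$, define

$$T_{y,w}h:=h+(a-h)_+1_{(0,y]},\qquad\text{where } a \text{ solves }\int_0^y(a-h)_+=w,\tag{2}$$

and set $T_{y,0}h:=h$. This is the profile obtained by placing a wall at $y$ and pouring a volume $w$ of water on its left. We call $a$ the *level* and the interval $I:=\{x\le y:h(x)<a\}$ the *block*. The block has the form $(l,y]$.

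**Proposition 1 (Closed-form update)** *Let $\alpha_t:=1/(1+\rho_t)$. Problem (1) has the unique solution*

$$p_{t|t}=T_{y_t,\alpha_t}\big((1-\alpha_t)\,p_{t|t-1}\big).\tag{3}$$

The update thus discounts the prediction and places the freed mass immediately to the left of the observation. Proposition 1 is a case of the known description of the KLD projection onto $\mathcal M$ by least concave majorants (Grenander, 1956; Patilea, 2001). We include a direct proof.

### 2.2 Prediction step

For a long-run density $\bar p\in\mathcal M$, the density-level prediction of van Os (2023) minimizes $\mathcal D(p_{t|t}\|q)+\tau\mathcal D(\bar p\|q)$ over $q$. Since $\mathcal M$ is convex, the solution is

$$p_{t+1|t}=\phi\,p_{t|t}+(1-\phi)\,\bar p,\qquad\phi:=1/(1+\tau).\tag{4}$$

The choice $\phi=1$ gives the random-walk prediction.

### 2.3 Examples

**Example 1 (Durations)** *The class $\mathcal M$ contains all mixtures of exponential densities. Equations (3) and (4) therefore define a duration model in which the whole shape of the density varies over time.*

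**Example 2 (Volatility)** *A symmetric density with its mode at zero can be written as $q(|y|)/2$ with $q\in\mathcal M$. The READY update over all such unimodal densities is (3) applied to $|y_t|$. This class contains the centered normal, Laplace and Student's t densities of every scale.*

## 3 Theory

### 3.1 Connection with maximum likelihood

In Sections 3.1 and 3.2 we take

$$p_{t+1|t}=p_{t|t},\qquad\rho_t=\min(t-1,\rho),\qquad\rho\in\{1,2,\ldots\}\cup\{\infty\}.\tag{5}$$

No initial density is needed because $\rho_1=0$. At a given time $t$, we call $n:=1+\rho_t$ the *memory* and write $\alpha:=1/n$. Observation $k\le t$ has weight

$$w_k:=\alpha_k\prod_{j=k+1}^t(1-\alpha_j)=\alpha(1-\alpha)^{t-\max(k,n)},\qquad\sum_{k=1}^tw_k=1.\tag{6}$$

If all projections were postponed until time $t$, we would maximize $\sum_kw_k\log q(y_k)$ over $\mathcal M$. For $\rho=\infty$ the weights are equal and this is the Grenander estimator. In that case the filter and the ML estimator use the same $n=t$ observations, and neither has a tuning parameter. A finite $\rho$ gives the usual constant-penalty filter after a start-up period.

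### 3.2 Optimality

Let $R_t(p):=\mathbb E\|p_{t|t}-p\|_1$ denote the risk when the observations are i.i.d. with density $p$. Time variation is added in Corollary 1.

**Assumption 1 (Smooth density with negative slope)** *The density $p$ vanishes outside $(0,1]$ and is differentiable on $(0,1]$. For some $B\ge1$ and all $x,z\in(0,1]$,*

$$B^{-1}\le p(x)\le B,\qquad B^{-1}\le-p'(x)\le B,\qquad|p'(x)-p'(z)|\le B|x-z|^{1/2}.$$

**Theorem 1 (Exact rate at smooth densities)** *There are positive constants $c,C,n_0$, depending only on $B$, such that for every $p$ satisfying Assumption 1 and all $t,\rho$ with $n\ge n_0$,*

$$c\,n^{-3/8}\le R_t(p)\le C\,n^{-3/8}.\tag{7}$$

Both bounds hold at each individual density, so further smoothness does not change the rate. If $p$ also has a bounded second derivative, then $n^{1/3}$ times the $L^1$ error of the Grenander estimator converges in probability to a positive constant (Groeneboom et al., 1999). The ratio of the READY error to the ML error therefore tends to zero in probability. The exponent $3/8$ is the classical minimax exponent $s/(2s+1)$ for the smoothness $s=3/2$ of Assumption 1 (see Devroye and Györfi, 1985).

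The following heuristic explains the exponent. A volume $\alpha$ poured on a slope of order one fills a block of length about $\alpha^{1/2}$. Over $n$ updates a given point is covered by about $\alpha^{-1/2}$ blocks. The influence of an observation then diffuses over a distance $\alpha^{1/2}\alpha^{-1/4}=\alpha^{1/4}$, and a smoother with that bandwidth has standard deviation $\alpha^{3/8}$.

The proof rests on the next inequality. For an interval $I$, let $A_I$ replace a function on $I$ by its average over $I$ and leave it unchanged elsewhere.

**Lemma 1 (Exchanged mass bounds influence)** *Let $I_0,\ldots,I_N\subseteq(0,1]$ be nonempty left-open, right-closed intervals, and let $y$ be the right endpoint of $I_0$. Put $A:=A_{I_N}\cdots A_{I_1}$ and $m:=\int_y^1A1_{(0,y]}$. Then*

$$m\,\big\|A\big(1_{I_0}/|I_0|\big)\big\|_\infty\le1.\tag{8}$$

Lemma 1 imposes no condition on the lengths or the order of the intervals. It reduces the analysis of the variance to a lower bound on the single number $m$.

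The smoothing has a cost. Each update moves mass to the left, and the filter is biased wherever this flow is uneven.

**Theorem 2 (Exact rates at flat and rough densities)** *Let $n\ge n_0$. The constants $c,n_0>0$ below are absolute.*

*(a) If $p$ is uniform on $(0,1]$, then $c\,n^{-1/3}\le R_t(p)\le10\,n^{-1/3}$.*

*(b) If $p\in\mathcal M$ vanishes outside $(0,1]$ and $p\le B$, then $R_t(p)\le11B\,n^{-1/4}$. For each $n$ there is such a density, with $1/2\le p\le3/2$ on $(0,1]$, for which $R_t(p)\ge c\,n^{-1/4}$.*

The worst case is a staircase with about $n^{1/4}$ steps. Together, Theorems 1 and 2 show that neither the filter nor the ML estimator dominates the other.

**Corollary 1 (Tracking)** *Let $y_k>0$ have an arbitrary conditional density $p_k^0$ given the past. For every nonrandom $p$ satisfying Assumption 1,*

$$\mathbb E\|p_{t|t}-p\|_1\le Cn^{-3/8}+\sum_{k=1}^tw_k\,\mathbb E\|p_k^0-p\|_1.\tag{9}$$

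*In particular, suppose that the $p_k^0$ are nonrandom, that $\|p_k^0-p_{k-1}^0\|_1\le\gamma$ for all $k$, and that $p_t^0$ satisfies Assumption 1. Then $\mathbb E\|p_{t|t}-p_t^0\|_1\le Cn^{-3/8}+\gamma n$.*

A memory of order $\gamma^{-8/11}$ gives a tracking error of at most a constant times $\gamma^{3/11}$. The same trade-off with the cube-root rate of rolling-window ML gives the larger bound $\gamma^{1/4}$.

### 3.3 Stability

**Proposition 2 (Invertibility)** *Two filters that follow (3) and (4) on the same observations satisfy*

$$\|p_{t+1|t}-\tilde p_{t+1|t}\|_1\le\phi\,(1-\alpha_t)\,\|p_{t|t-1}-\tilde p_{t|t-1}\|_1.\tag{10}$$

With a constant finite penalty, the initial density is therefore forgotten exponentially fast for every data sequence, even if $\phi=1$. It follows that Theorems 1 and 2 also describe the random-walk filter with constant penalty $n-1$ and any initial density. For $t\ge n$ the risks differ by at most $2(1-\alpha)^{t-n}$.

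## 4 Conclusion

For decreasing densities, projecting after each observation is statistically different from projecting once. The repeated projections act as a smoother, which makes the READY filter converge faster than ML at smooth densities and more slowly at flat or rough ones. The results concern rates in $L^1$ on a bounded support, and we make no claim about the sample size at which the gain becomes visible. Limit distributions and other shape constraints, such as log-concavity, remain open.

# Appendix: Proofs

## A.1 Preliminaries

Write $Th=T_{y,w}h$, with level $a$ and block $I$, and let $\Delta:=Th-h$.

**(P1)** $a=\min_{0\le l<y}\big(w+\int_l^yh\big)/(y-l)$. In particular, $a\le h(y-\eta)+w/\eta$ for $0<\eta<y$.

**(P2)** $T_{y,w}h$ is nondecreasing and positively homogeneous in $(h,w)$, and $\int\Delta=w$.

**(P3)** $Th=A_Ih+w1_I/|I|$. Also $\int_0^xTh\ge\int_0^xh+w1\{y\le x\}$, with equality unless $x$ is interior to $I$.

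**(P4)** If $0<2r<y$, then $\int_0^{y-r}\Delta\ge\frac12\big(w-r[h(y-2r)-h(y)]\big)$.

Property (P1) follows from $\int_0^y(a-h)_+=\max_l\int_l^y(a-h)$, and it implies (P2). Property (P3) is immediate from (2). For (P4), note that $\Delta(x)\le\Delta(x-r)+h(y-2r)-h(y)$ on $(y-r,y]$, and integrate over this interval.

Under (5), fix $t$ and write $f_k:=p_{k|k}$, $f_0:=0$ and $\Delta_k:=f_k-(1-\alpha_k)f_{k-1}$. By (P2), the recursion

$$h_0:=0,\qquad h_j:=T_{y_j,w_j}h_{j-1}$$

gives $h_j=(w_j/\alpha_j)f_j$, so that $h_t=f_t$. From (6),

$$w_k\le\alpha,\qquad\sum_{k\le t-N}w_k\le(1-\alpha)^N,\qquad\sum_kw_k\sqrt{\alpha_k}\le\sqrt\alpha+\alpha\sum_{k\le n}k^{-1/2}\le3\sqrt\alpha.\tag{A.1}$$

For a given $k$ and $s\in[0,1]$, let $h_j^s$ follow the same recursion with $w_k$ replaced by $sw_k$. Then $h_j^0$ does not depend on $y_k$. By (P2),

$$f_t=h_t^0+w_kg_k\quad\text{for a probability density }g_k.\tag{A.2}$$

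We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $X$ and $X_1,\ldots,X_t$ are square-integrable functions of independent $y_1,\ldots,y_t$, and $X_k$ does not depend on $y_k$, then $\operatorname{Var}X\le\sum_k\mathbb E(X-X_k)^2$.

For i.i.d. observations from any density $p$ on $(0,1]$, define

$$b:=\mathbb Ef_t-p,\qquad J(x)=J_p(x):=\int_0^xb.$$

By (P3), $\int_0^xf_t\ge\sum_kw_k1\{y_k\le x\}$. Hence $J\ge0$, and $J(0)=J(1)=0$. Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

## A.2 Propositions 1 and 2

Let $y=y_t$, $h=(1-\alpha_t)p_{t|t-1}$ and $f=T_{y,\alpha_t}h$. The objective in (1) is finite at $f$ because $f\ge h$ and $f(y)=a>0$. For $q\in\mathcal M$, the objective at $q$ minus that at $f$, multiplied by $\alpha_t$, is

$$\alpha_t\log\frac{q(y)}a+\int_{h>0}h\log\frac qf\ \le\ \alpha_t\frac{q(y)}a+\int_{h>0}h\frac qf-1.$$

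Outside $I$ we have $h=f$. On $I$ we have $f=a$ and $q\ge q(y)$, so that $\alpha_tq(y)+\int_Ihq\le\int_I(\Delta+h)q=a\int_Iq$. The right-hand side is therefore at most zero.

Equality requires $q(y)=a$ and $q=f$ almost everywhere on $\{h>0\}$. Then $q\ge f$ almost everywhere, and $q=f$ because both are left-continuous densities. This proves Proposition 1.

For Proposition 2 we use the argument of Crandall and Tartar (1980). By (P2),

$$\int(Th-T\tilde h)_+\le\int\big(T\max(h,\tilde h)-T\tilde h\big)=\int(h-\tilde h)_+.$$

Thus $T$ is non-expansive in $L^1$, and (10) follows from (3) and (4). ∎

## A.3 Lemma 1

The endpoints of the intervals divide $(0,1]$ into finitely many cells. On functions that are constant on cells, $A_{I_j}$ averages over the pieces of an interval partition, consisting of $I_j$ and the cells outside it. Its kernel $K(x,z)$ is the reciprocal length of the piece if $x$ and $z$ lie in the same piece, and zero otherwise.

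This kernel integrates to one in each argument. It is also totally positive of order two:

$$K(x,z)K(x',z')\ge K(x,z')K(x',z)\qquad(x\le x',\ z\le z').\tag{A.3}$$

Indeed, if the right-hand side is positive, all four points lie in one piece. Both properties are preserved under composition, the second by the Cauchy–Binet formula (Karlin, 1968).

Now let $K$ be the kernel of $AA_{I_0}$. The function in (8) is $K(\cdot,y)$. Since $A_{I_0}1_{(0,y]}=1_{(0,y]}$ and $K$ integrates to one in each argument,

$$m=\iint_{z\le y<x}K(x,z)\,dz\,dx=\iint_{x\le y<z}K(x,z)\,dz\,dx.$$

Fix $x_*$. By (A.3), the inequality $K(x_*,y)K(x,z)\le K(x_*,z)K(x,y)$ holds on the first region if $x_*\le y$, and on the second region if $x_*>y$. Integrating over the relevant region gives $K(x_*,y)\,m\le1$. ∎

## A.4 An energy inequality

**Lemma A1** *Let the observations be i.i.d. from $p\in\mathcal M$, where $p\le B$ and $p$ vanishes outside $(0,1]$. For every $t\ge1$ and $x,\epsilon\in(0,1]$:*

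*(i) $\mathbb E\int_0^x|f_t-p|\le\epsilon x+10B\sqrt\alpha/\epsilon$.*

*(ii) $\int pb\le10B\sqrt\alpha$.*

*(iii) If $p$ is continuously differentiable on $(0,1]$ with $B^{-1}\le-p'\le B$, then $\int_0^xJ\le6B^2\sqrt{\alpha x}$.*

*(iv) If $p$ is uniform, then $R_t(p)\le10\alpha^{1/3}$.*

*Proof.* Let $\theta:[0,\infty)\to[0,1]$ be nondecreasing and $\Lambda$-Lipschitz, with primitive $\Theta$. Put $\mathcal E_k:=\mathbb E\int_0^1[\Theta(f_k)-\Theta(p)]$, and let $a_k$ be the level in (3) at time $k$. Since $(1-\alpha_k)(f_k-f_{k-1})=\Delta_k-\alpha_kf_k$, convexity of $\Theta$ gives

$$(1-\alpha_k)(\mathcal E_k-\mathcal E_{k-1})\le\alpha_k\,\mathbb E\Big[\theta(a_k)-\int\theta(f_k)f_k\Big].$$

Apply (P1) on the event $y_k>\eta$. Using $p(x+\eta)\le p(x)$ and then $(1-\alpha_k)f_{k-1}\le f_k$, we obtain

$$\mathbb E\theta(a_k)\le B\eta+\Lambda\alpha_k/\eta+\mathbb E\int\theta(f_k)p.$$

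Optimize over $\eta$ and use $\theta(f_k)(p-f_k)\le\Theta(p)-\Theta(f_k)$. This yields

$$\mathcal E_k\le(1-\alpha_k)\mathcal E_{k-1}+2\alpha_k\sqrt{B\Lambda\alpha_k}.$$

Let $\mathcal B(u,v):=\int_v^u[\theta(z)-\theta(v)]\,dz\ge0$. Iterating and using (A.1),

$$\mathbb E\int_0^1\mathcal B(f_t,p)+\int_0^1\theta(p)b=\mathcal E_t\le6\sqrt{B\Lambda\alpha}.\tag{A.4}$$

The second term is also nonnegative, because $\theta(p)$ is a positive mixture of indicators $1_{(0,x]}$ and $J\ge0$.

For (i) and (ii), take $\theta(v)=\min(v/(2B),1)$. The right-hand side of (A.4) is then at most $5\sqrt\alpha$, and $|u-v|\le\epsilon+2B\,\mathcal B(u,v)/\epsilon$ whenever $v\le B$.

For (iii), let $\theta$ rise linearly from 0 at $p(x)$ to 1 at $p(0+)$. Then $\Lambda\ge1/(Bx)$, and integration by parts gives $\int\theta(p)b\ge(\Lambda/B)\int_0^xJ$.

For (iv), take $B=1$ and let $\theta$ rise linearly from 0 at $1-\epsilon$ to 1 at $1+\epsilon$. Then $|u-1|\le\epsilon+2\mathcal B(u,1)$, and we choose $\epsilon=\alpha^{1/3}$. ∎

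## A.5 Theorem 1: bias

The next lemma uses the classical representation of concave majorants by mean-preserving splits (e.g. Aumann and Maschler, 1995).

**Lemma A2** *For each density $p$ on $(0,1]$ and $x\in[0,1]$, there is a probability measure $\nu_x$ on $[0,1]$ with mean $x$ and the following property. For every $\epsilon\in[0,1]$ and every density $q$ on $(0,1]$ with distribution function $Q$,*

$$J_{(1-\epsilon)p+\epsilon q}(x)\ge(1-\epsilon)J_p(x)+\epsilon\int[Q(z)-Q(x)]\,\nu_x(dz).\tag{A.5}$$

*Proof.* Draw the $y_j$ from $p$ and let $H_j(x):=\int_0^xh_j$. Let $P_j$ replace a function on the $j$th block by the linear interpolant of its endpoint values. This is a Markov operator that preserves linear functions. By (P3), $H_j=P_j(H_{j-1}+w_j1_{[y_j,1]})$. Hence

$$H_t=\sum_kw_kP_t\cdots P_k1_{[y_k,1]}.$$

Let $\tilde H_j$ be built from any other observations $\tilde y_j$. Its concavity and (P3) give $\tilde H_j\ge P_j\tilde H_j\ge P_j(\tilde H_{j-1}+w_j1_{[\tilde y_j,1]})$, with the same operators $P_j$. Hence

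$$\tilde H_t\ge\sum_kw_kP_t\cdots P_k1_{[\tilde y_k,1]}.$$

Independently for each $k$, let $\tilde y_k$ equal $y_k$ with probability $1-\epsilon$ and be a fresh draw from $q$ otherwise. Taking expectations proves (A.5) with $\nu_x:=\sum_kw_k\,\mathbb E[P_t\cdots P_k(x,\cdot)]$. ∎

Assumption 1 is in force from here to the end of Section A.7, and $n\ge2$. Let $\sigma^2(x)$ be the variance of $\nu_x$.

Apply (A.5) with $\epsilon=1/2$ and $q(z)=1+(z-\frac12)/(2B)$. For $\tilde p:=(p+q)/2$ this gives $J_{\tilde p}\ge J/2+\sigma^2/(8B)$. The density $\tilde p$ satisfies Lemma A1(iii) with $4B$ in place of $B$. So $V:=8BJ_{\tilde p}$ satisfies

$$J+\sigma^2\le V,\qquad\int_0^xV\le C\sqrt{\alpha x}.\tag{A.6}$$

Next we use scale equivariance. For $\lambda\in(0,1)$, let $p_\lambda(z):=p(z/\lambda)/\lambda$. Multiplying all observations by $\lambda$ multiplies all blocks by $\lambda$. Therefore $J_{p_\lambda}(\lambda x)=J(x)$, and the measure constructed in Lemma A2 for $(p_\lambda,\lambda x)$ is the image of $\nu_x$ under $z\mapsto\lambda z$.

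Since $p$ is nonincreasing, $p=\lambda p_\lambda+(1-\lambda)q$ for a density $q$. With $F$ the distribution function of $p$, inequality (A.5) for $(p_\lambda,\lambda x)$ reads

$$J(\lambda x)-\lambda J(x)\ge\int[G_\lambda(z)-G_\lambda(x)]\,\nu_x(dz),\qquad G_\lambda(z):=F(\lambda z)-\lambda F(z).$$

As $\lambda\uparrow1$, the function $G_\lambda/(1-\lambda)$ converges uniformly to $G(z):=F(z)-zp(z)$. Hence, for almost every $x$,

$$J(x)-xb(x)\ge\int[G(z)-G(x)]\,\nu_x(dz).$$

Because $G'(z)=-zp'(z)$, Assumption 1 gives

$$|G(z)-G(x)-G'(x)(z-x)|\le B|z-x|^2+Bx|z-x|^{3/2}.$$

The linear term integrates to zero under $\nu_x$. By Jensen's inequality and (A.6), $b(x)\le BV(x)/x+BV(x)^{3/4}$.

Let $x_0:=\alpha^{1/4}$. Lemma A1(i) with $\epsilon=\alpha^{1/8}$ gives $\int_0^{x_0}|b|\le C\alpha^{3/8}$. Integration by parts and (A.6) give $\int_{x_0}^1V(x)x^{-1}dx\le C\sqrt{\alpha/x_0}=C\alpha^{3/8}$. Finally, $\int_0^1V^{3/4}\le(\int_0^1V)^{3/4}\le C\alpha^{3/8}$. Since $\int b=0$,

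$$\|b\|_1=2\int b_+\le C\alpha^{3/8}.\tag{A.7}$$

## A.6 Theorem 1: variance

Fix $k<t$ and $s\in(0,1]$, and let $N:=\min(t-k,n)$. Let $I_i$ be the block of the recursion $h^s$ at step $k+i$. Define $m$ from $I_0,\ldots,I_N$ as in Lemma 1, so that $y=y_k$. Put

$$\delta:=\alpha^{3/8},\qquad\ell_N:=N^{1/2}\alpha^{3/4}\le\alpha^{1/4}.$$

**Lemma A3** *For all $\ell\ge\delta$, $\Pr(m\le\ell/4)\le C(\ell/\ell_N)^{4/3}$.*

The idea is that the updates steadily move mass to the left near $y$. If little mass were exchanged across $y$, the density would have to develop a large drop there. Step 1 shows that such a drop is unlikely.

*Proof.* Let $L:=2^{24}B^5$, and define $r$, $\eta$ and $\kappa$ by

$$Nr^3=L\ell^2,\qquad\eta:=\frac r{64B^2},\qquad\kappa:=\frac{r^2}\alpha=L^{2/3}(\ell/\ell_N)^{4/3}.$$

We bound the probability by $C\kappa$, so we may assume $\kappa\le1/2$. From $\kappa\ge\ell^{4/3}\alpha^{-1/3}$, $\ell\ge\alpha^{3/8}$ and $N\le1/\alpha$, we have

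$$\ell\le\kappa,\qquad r/\ell\le\kappa\le1/2,\qquad\ell^2\le r/L.\tag{A.8}$$

We work on the event $\Omega:=\{2\ell<y\le1-\ell\}$, whose complement has probability at most $3B\kappa$. Let $W:=(y-\ell,y+\ell]$.

Rescale the recursion by setting

$$v_i:=\frac\alpha{w_k}h^s_{k+i},\qquad\omega_i:=\frac{\alpha\,w_{k+i}}{w_k},\qquad z_i:=y_{k+i}.$$

Then $v_i=T_{z_i,\omega_i}v_{i-1}$ with block $I_i$, for $1\le i\le N$. Moreover $\alpha\le\omega_i\le4\alpha$, since $(1-\alpha)^{-n}\le4$.

*Step 1: the drop across $W$.* Let $d_i:=v_i(y-\ell)-v_i(y+\ell)$ and $v_i^0:=(\alpha/w_k)h^0_{k+i}$. By (P2), $v_i-v_i^0$ is nonnegative with integral at most $\alpha$. Averaging over $(y-2\ell,y-\ell]$ therefore gives

$$d_i\le v_i^0(y-2\ell)-v_i^0(y+\ell)+\alpha/\ell.$$

The function $v_i^0$ is independent of $y$ and bounded by $4(\alpha/\alpha_{k+i})f_{k+i}$. Integrate over $y$, and apply Lemma A1(i) at time $k+i$ with $\epsilon=1$. Since $\alpha_{k+i}\ge\alpha$,

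$$\mathbb E[d_i1_\Omega]\le B\,\mathbb E\int_0^{3\ell}v_i^0+\frac\alpha\ell\le C\Big(\ell+\sqrt\alpha+\frac\alpha\ell\Big)\le C\ell.\tag{A.9}$$

*Step 2: a test function.* Let $u_0:=1_{(0,y]}$ and $u_i:=A_{I_i\cap W}u_{i-1}$, where $A_\emptyset$ is the identity. Each $u_i$ is nonincreasing, takes values in $[0,1]$, has integral $y$ and equals $u_0$ outside $W$. The averaging operators are orthogonal projections in $L^2$, so

$$\sum_{i=1}^N\|u_i-u_{i-1}\|_2^2=\|u_0\|_2^2-\|u_N\|_2^2=\int u_N(1-u_N)\le\ell.\tag{A.10}$$

Averaging a nonincreasing function replaces its concave primitive by a chord. This operation preserves the order of primitives and lowers them, the more so the larger the interval. By induction, the primitive of $u_i$ lies above that of $A_{I_N}\cdots A_{I_1}u_0$. Evaluating at $y$ gives

$$\int_y^{y+\ell}u_i=\int_{y-\ell}^y(1-u_i)\le m.\tag{A.11}$$

Define $\chi(x):=\frac12-\frac{x-y}{4\ell}$ and $\psi_i:=(u_i-\chi)1_W$. Then $|\psi_i|\le1$ and $\int\psi_i=0$. It follows that $\Phi_i:=\int\psi_iv_i$ satisfies $|\Phi_i|\le\ell d_i$, and that $|\int\psi_ip|\le2B\ell^2$.

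*Step 3: a pathwise inequality.* Suppose in this step that $m\le\ell/4$. By (A.11), $u_i\ge3/4$ at the left end of $W$ and $u_i\le1/4$ at its right end. So $\psi_i$ can only jump upward at the two ends of $W$. On $I_i\cap W$ it is linear with slope $1/(4\ell)$. Hence $\psi_i$ is nondecreasing on the whole block $I_i$.

Since $u_{i-1}$ and $v_{i-1}$ are both nonincreasing, Chebyshev's integral inequality gives $\int(u_i-u_{i-1})v_{i-1}\le0$. Thus

$$\Phi_i-\Phi_{i-1}\le\int\psi_i\,(v_i-v_{i-1}).$$

The function $v_i-v_{i-1}$ is nonnegative, has integral $\omega_i$ and is supported on $I_i$. Let

$$\Gamma_i:=\{z\in(y,y+\ell]:\ v_{i-1}(z-2r)-v_{i-1}(z)\le\alpha/(2r)\}.$$

If $z_i\in\Gamma_i$, then by (P4) a mass of at least $\omega_i/4$ is added to the left of $z_i-r$. On that part of the block, $\psi_i\le\psi_i(z_i)-r/(4\ell)$. In all cases, therefore,

$$\Phi_i-\Phi_{i-1}\le\omega_i\Big[\psi_i(z_i)-\frac r{16\ell}1_{\Gamma_i}(z_i)\Big].$$

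For $z_i\in W$, monotonicity and the Cauchy–Schwarz inequality on $(z_i-\eta,z_i]$ give

$$u_i(z_i)\le u_{i-1}(z_i-\eta)+\eta^{-1/2}\|u_i-u_{i-1}\|_2.$$

Let $N_W:=\#\{1\le i\le N:z_i\in W\}$. Summing over $i$ and using (A.10),

$$-\ell(d_0+d_N)\le\sum_{i=1}^N\omega_i\xi_i(z_i)+4\alpha\sqrt{N_W\ell/\eta},\tag{A.12}$$

where

$$\xi_i(z):=[u_{i-1}(z-\eta)-\chi(z)]\,1_W(z)-\frac r{16\ell}1_{\Gamma_i}(z).$$

*Step 4: the drift.* The function $\xi_i$ is defined on all of $\Omega$, is determined by $y_1,\ldots,y_{k+i-1}$, and satisfies $|\xi_i|\le2\cdot1_W$. We have

$$\int_y^{y+\ell}[v_{i-1}(z-2r)-v_{i-1}(z)]\,dz\le2rd_{i-1},$$

so Markov's inequality gives $|\Gamma_i|\ge\ell-4\kappa d_{i-1}$. Also $\int_W[u_{i-1}(z-\eta)-u_{i-1}(z)]\,dz\le\eta$, with a nonnegative integrand. By Step 2 and (A.8),

$$\int\xi_ip\le B\eta+2B\ell^2-\frac r{16B\ell}(\ell-4\kappa d_{i-1})\le-\frac r{32B}+\frac{\kappa rd_{i-1}}{4\ell}.$$

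Insert this in (A.12) and divide by $\alpha Nr=L\ell^2/\kappa$. On $\Omega\cap\{m\le\ell/4\}$ we obtain $1/(32B)\le X_1+X_2+X_3$, where

$$X_1:=\frac\kappa\ell\Big(d_0+d_N+\frac1N\sum_id_{i-1}\Big),\qquad X_2:=\frac{\big|\sum_i\omega_i\big(\xi_i(z_i)-\int\xi_ip\big)\big|}{\alpha Nr},\qquad X_3:=32B\sqrt{\frac{N_W}{LN\ell}}.$$

By (A.9), $\mathbb E[X_11_\Omega]\le C\kappa$. The sum in $X_2$ is a martingale, so

$$\mathbb E[X_2^21_\Omega]\le\frac{C\ell}{Nr^2}=\frac{Cr}{L\ell}\le C\kappa.$$

Finally, $X_3\le1/(64B)$ unless $N_W>4BN\ell$. Given $y$, the count $N_W$ is binomial with mean at most $2BN\ell$. By Chebyshev's inequality the exception has probability at most $1/(N\ell)=(r/\ell)^3/L\le\kappa$. Markov's inequality for $X_1$ and $X_2^2$ completes the proof. ∎

We now bound the influence $g_k$ in (A.2). All $h_j^s$ are constant between consecutive observations. By (P1) and induction, their values and levels are continuous and piecewise linear in $s$. The blocks are therefore piecewise constant in $s$. Differentiating the identity in (P3) gives

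$$g_k=\int_0^1g^s\,ds,\qquad g^s:=A_{I_{t-k}}\cdots A_{I_1}\big(1_{I_0}/|I_0|\big).$$

Averaging does not increase the supremum norm, so Lemma 1 gives $\|g^s\|_\infty\le1/m$.

Let $Sg(x):=\delta^{-1}\int_x^{x+\delta}g$ for $x>0$. Since $g^s$ is a density, $\|Sg^s\|_2^2\le\min(1/m,1/\delta)$. By Lemma A3,

$$\mathbb E\|Sg^s\|_2^2\le\int_\delta^\infty\frac{\Pr(m\le x)}{x^2}\,dx\le\int_0^\infty\frac{\min\{1,C(x/\ell_N)^{4/3}\}}{x^2}\,dx\le\frac C{\ell_N}.$$

The same bound holds for $g_k$ by convexity. For $k=t$ we use $\|Sg_t\|_2^2\le1/\delta$. The Efron–Stein inequality and $w_k\le\alpha$ now give

$$\int\operatorname{Var}\big(Sf_t(x)\big)\,dx\le\frac{\alpha^2}\delta+C\alpha^{1/4}\sum_{k<t}\frac{w_k}{\sqrt{\min(t-k,n)}}\le C\alpha^{3/4},$$

because the last sum is at most $3\sqrt\alpha$.

Since $f_t$ is nonincreasing, $Sf_t\le f_t$ and $\|f_t-Sf_t\|_1\le\int_0^\delta f_t$. This has expectation at most $C\delta$ by Lemma A1(i). Hence

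$$\mathbb E\|f_t-\mathbb Ef_t\|_1\le C\delta+\Big(\int\operatorname{Var}(Sf_t)\Big)^{1/2}\le C\alpha^{3/8}.$$

Together with (A.7), this proves the upper bound in Theorem 1. ∎

## A.7 Theorem 1: lower bound

Let $L'$ be a large constant depending on $B$. For large $n$, divide $(0,1]$ into equal intervals $W$ of length $\ell\in[L'\alpha^{1/4},2L'\alpha^{1/4}]$. For each $W$, put

$$\varphi(x):=B^{-1}\sin(2\pi x/\ell)\,1_W(x),\qquad X:=\int\varphi f_t,\qquad\zeta_k:=\varphi(y_k)/p(y_k).$$

Then $\mathbb E\zeta_k=0$, $|\zeta_k|\le1$ and $\mathbb E|\zeta_k|\le\ell$.

The functions $p\pm\varphi$ are $(C/\ell)$-Lipschitz densities on $(0,1]$. Using them as $q$ in (A.5), together with (A.6), gives

$$J_{p+\epsilon\varphi}-J_p\ge-C|\epsilon|\,V/\ell\qquad(|\epsilon|\le1).$$

The left-hand side is a polynomial in $\epsilon$. Its derivative at zero is therefore at most $CV/\ell$ in absolute value.

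Under $p+\epsilon\varphi$, the mean of $X$ is $\int\varphi(p+\epsilon\varphi)-\int\varphi'J_{p+\epsilon\varphi}$. Differentiating at $\epsilon=0$,

$$\sum_k\mathbb E[X\zeta_k]\ge\frac\ell{2B^2}-\frac C{\ell^2}\int_WV.\tag{A.13}$$

By (A.2), removing observation $k$ changes $X$ by at most $w_k\int_Wg_k$. Hence $|\mathbb E[X\zeta_k]|\le w_k\ell$. By the Efron–Stein inequality, $\sum_W\operatorname{Var}X\le\sum_kw_k^2\le\alpha$. In view of (A.6), at least half of the intervals satisfy both

$$\operatorname{Var}X\le4\alpha\ell\qquad\text{and}\qquad\int_WV\le C\ell\sqrt\alpha\le C\ell^3/L'^2.$$

Choose $L'$ so that (A.13) is at least $\ell/(4B^2)$ for these intervals, and fix one of them.

Choose an integer $L''$ with $e^{-L''}\le1/(8B^2)$, and let $Z$ be the sum of the $\zeta_k$ with $k>t-L''n$. By (A.1), the omitted terms contribute at most $\ell/(8B^2)$ to (A.13). Also $\mathbb EZ^4\le L''n\ell+3(L''n\ell)^2\le C(\ell/\alpha)^2$. Hölder's inequality gives

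$$\frac\ell{8B^2}\le\mathbb E[(X-\mathbb EX)Z]\le\big(\mathbb E|X-\mathbb EX|\big)^{1/2}(\operatorname{Var}X)^{1/4}(\mathbb EZ^4)^{1/4},$$

so that $\mathbb E|X-\mathbb EX|\ge c\sqrt{\alpha\ell}$.

On the other hand, $\mathbb E|X-\mathbb EX|\le2\,\mathbb E\int_W|f_t-p|$. Summing over at least $1/(2\ell)$ intervals yields $R_t(p)\ge c\sqrt{\alpha/\ell}\ge c\alpha^{3/8}$. ∎

## A.8 Theorem 2

The upper bounds are Lemma A1(iv), and Lemma A1(i) with $x=1$ and $\epsilon=\alpha^{1/4}$.

For the lower bounds, let $p\in\mathcal M$ be constant on each of $M$ equal cells of $(0,1]$, with $p\le3/2$. Since $f_t=\sum_k(w_k/\alpha_k)\Delta_k$,

$$\int_0^1J=-\int xb(x)\,dx=\sum_k\frac{w_k}{\alpha_k}\,\mathbb E\int(y_k-x)\Delta_k(x)\,dx.$$

Every term is nonnegative.

Let $0<r\le1/(10M)$, and let $Y$ be the union of the middle fifths of the cells, so that $\Pr(y_k\in Y)=1/5$. For a nonincreasing $f$, the drop over the middle three fifths of a cell is at most $5M\int_{\text{cell}}|f-p|$. This follows by averaging $f-p$ over the two outer fifths. Consequently,

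$$\int_Y[f(y-2r)-f(y)]\,dy\le10rM\,\|f-p\|_1.$$

Using (P4) on the event $y_k\in Y$, and $\alpha_k\ge\alpha$, we obtain for $k\ge2$

$$\frac1{\alpha_k}\mathbb E\int(y_k-x)\Delta_k(x)\,dx\ge\frac r2\Big(\frac15-\frac{15r^2M}\alpha R_{k-1}(p)\Big).$$

The indices $k>n/2$ have total weight at least $1/2$. If $n\ge4$, the memory at the corresponding times $k-1$ is at least $n/4$. Therefore

$$\int_0^1J\ge\frac r{20}-\frac{8r^3M}\alpha R^*,\qquad R^*:=\max_{n/2<k\le t}R_{k-1}(p).\tag{A.14}$$

For (a), we have $M=1$ and $R^*\le16\alpha^{1/3}$ by Lemma A1(iv). Taking $r=\alpha^{1/3}/100$ gives

$$R_t(p)\ge\|b\|_1\ge\int_0^1J\ge r/30.$$

For (b), let $p=\frac32-(i-\frac12)/M$ on the $i$th cell, where $M=\lfloor\epsilon\alpha^{-1/4}\rfloor$. Take $r=340\sqrt\alpha$, which is at most $1/(10M)$ for large $n$. By Lemma A1(i), $R^*\le C\alpha^{1/4}$. For a small absolute constant $\epsilon$, inequality (A.14) then gives $\int_0^1J\ge16\sqrt\alpha$.

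On the other hand, $|p(x)-(\frac32-x)|\le1/(2M)$ on $(0,1]$ and $\int b=0$. Lemma A1(ii) therefore gives

$$\int_0^1J=\int_0^1\big(\tfrac32-x\big)b(x)\,dx\le15\sqrt\alpha+\frac{\|b\|_1}{2M}.$$

Hence $R_t(p)\ge\|b\|_1\ge2M\sqrt\alpha\ge\epsilon\alpha^{1/4}$ for large $n$. ∎

## A.9 Corollary 1

At each time $k$, use a maximal coupling given the past to draw $\tilde y_k$ with conditional density $p$. The $\tilde y_k$ are then i.i.d. from $p$, and

$$\Pr(\tilde y_k\ne y_k)=\tfrac12\,\mathbb E\|p_k^0-p\|_1.$$

By (A.2), changing the $k$th observation changes $f_t$ by at most $2w_k$ in $L^1$. Theorem 1 applied to the $\tilde y_k$ proves (9), where $C$ is enlarged to cover $n<n_0$.

For the second claim, take $p=p_t^0$. By (A.1),

$$\sum_kw_k(t-k)=\sum_{N\ge1}\ \sum_{k\le t-N}w_k\le\sum_{N\ge1}(1-\alpha)^N\le n.\qquad∎$$
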